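# The Continuous Approximation of the Traveling Salesman Tour Is Not Distributionally Robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust routing models replace the shortest tour through $n$ random points by its Beardwood–Halton–Hammersley approximation, and then maximize over a Wasserstein ball. We ask whether the result bounds the worst expected length of the actual tour. On the unit cube of $\mathbb R^s$, $s\ge2$, and for a fixed positive radius, we prove that the worst expected length has the predicted asymptotic form, but with a constant $\beta^*$ in place of the classical $\beta$. We show that $\beta^*>\beta$ for every polyhedral norm, including the Manhattan norm in the plane, and hence for an open dense set of norms. For every norm, $\beta^*/\beta=2\Delta^{1/s}(1+O(\log s/s))$, where $\Delta$ is the translative packing density of the unit ball. This gives $\beta^*>\beta$ for Euclidean tours in dimension 24 and in all sufficiently large dimensions. The Euclidean plane remains open.

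*Key words:* distributionally robust optimization; Wasserstein distance; traveling salesman problem; sphere packing

*MSC subject classification:* Primary: 90C15; secondary: 60D05, 90C27

## 1. Introduction

Fix a norm $\|\cdot\|$ on $\mathbb R^s$, $s\ge2$, and put $\Xi=[0,1]^s$ and $q=(s-1)/s$. Let $L(A)$ be the length of a shortest closed tour through a finite set $A$. Let $T_n(\mu)$ be its expectation for $n$ independent points with law $\mu$. A planner who knows the demand distribution up to Wasserstein distance $\theta$ from a reference distribution $\nu$ on $\Xi$ faces the cost

$$V_n(\theta):=\sup\{T_n(\mu):\mu\in\mathcal P(\Xi),\ W_p(\mu,\nu)\le\theta\}.\tag{1}$$

For each fixed density $f$, we have $n^{-q}T_n(f)\to\beta\int f^q$, where $\beta$ depends only on the norm (Beardwood et al. [2], Steele [14]). This suggests replacing (1) by $\beta n^q v_P(\theta)$, where

$$v_P(\theta):=\sup\Big\{\int_\Xi f^q: f\text{ a probability density},\ W_p(f,\nu)\le\theta\Big\}.\tag{2}$$

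Carlsson et al. [3] solved (2) in the plane. Gao and Kleywegt [6, Section 4.6] treated general concave integrands by constructive duality. The natural strengthening of these results is $V_n(\theta)\sim\beta n^qv_P(\theta)$, which would turn the dual value into a guarantee for the tour itself.

We show that this strengthening is false in general, and we find its correct form. The duality for (2) is unaffected. The failure comes from exchanging the supremum with the limit, since the worst distribution may depend on $n$.

**Example 1.** Take the Manhattan norm. Suppose that a tour runs from southwest to northeast and collects two nearby customers whose positions differ by $x$. Served in the better order, they cause a detour of $|x_1|+|x_2|-|x_1+x_2|$. This vanishes for horizontal and vertical pairs, and is positive along one diagonal. An adversary should therefore favor diagonal pairs, which a fine checkerboard pattern in the density achieves. Section 3.2 turns this heuristic into a proof.

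**Related work.** Arlotto and Steele [1] showed that the limit theorem of [2] can fail for stationary ergodic sequences. Our points are independent and identically distributed. Kharitenko et al. [8] study Wasserstein ambiguity with this product structure for general losses. Frieze and Pegden [5] use rare local configurations to separate the constants of different functionals. We borrow that device to compare different distributions for one functional. Packing bounds for worst-case *point sets* are classical; see Moran [12]. Rhee [13] determined the Euclidean $\beta$ up to relative error $O(\log s/s)$. That error has the same order as the gap we must detect, so we need a sharper bound.

### 1.1. Main Contributions

- **The correct limit.** For every $\nu$, $p\in[1,\infty)$ and fixed $\theta>0$, we have $n^{-q}V_n(\theta)\to\beta^*v_P(\theta)$, where $\beta^*$ depends only on the norm (Theorem 1).
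- **A gap in every dimension.** For every polyhedral norm and $s\ge2$, we have $\beta^*>\beta$. Densities arbitrarily close to $1$ in the supremum norm already exhibit a gap (Theorem 2). The proof needs no estimate of $\beta$.
- **The size of the gap.** For every norm and $s\ge4$, the quantity $(\beta^*/\beta)^s$ equals $2^s\Delta$ up to a factor $O(s)$ (Theorem 3). The proof removes the logarithm from Rhee's error term when $\beta$ is normalized by the radius of a ball of unit volume.
- **The critical radius.** For a polyhedral norm and uniform $\nu$, the classical approximation is asymptotically exact if and only if $\theta_n=o(n^{-1/s})$ (Corollary 1).

Section 2 collects standard facts. Section 3 proves the three theorems, and Section 4 applies them. Section 5 concludes, and the appendix contains the proofs of the lemmas.

## 2. Preliminaries on Tours and Poisson Processes

Let $d$ be the diameter of $\Xi$, and let $B(z,r)$ be the closed ball of the norm. Positive constants $c,C$ depend only on the norm unless stated otherwise. We write $A+x$ for $A$ with the point $x$ added, and we allow repeated points.

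Moving one point by $t$ changes the length of a tour by at most $2t$. A connected multigraph with even degrees can be shortcut to a tour. Hence a family of paths can be joined into one tour at extra cost at most $\frac32L(\text{endpoints})$, by adding a tour and a matching of the endpoints. For $A,A'\subset\Xi$,

$$L(A)\le L(A\cup A')\le L(A)+L(A')+2d,\qquad L(A)\le C|A|^q.\tag{3}$$

Partition $\Xi$ into $k^s$ equal cubes $Q_i$, and put $q'=(s-2)/(s-1)<q$. Then

$$-\frac Ck\sum_i\big(1+|A\cap Q_i|^{q'}\big)\le L(A)-\sum_iL(A\cap Q_i)\le Ck^{s-1}.\tag{4}$$

These estimates are standard (Yukich [15]), and their proofs work for any norm. For the first inequality of (4), cut an optimal tour at $\partial Q_i$ and keep the pieces that meet $A\cap Q_i$. They have at most $2|A\cap Q_i|$ endpoints, which lie on faces of dimension $s-1$, and they can be joined as above.

For a finite measure $m$ of bounded support, let $\mathcal E(m)$ be the expected tour length of a Poisson process with intensity $m$. By (3),

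$$|\mathcal E(n\mu)-T_n(\mu)|\le Cn^{q/2}\qquad\text{for all }\mu\in\mathcal P(\Xi).\tag{5}$$

We use two facts about a Poisson process $\omega$ with intensity $m$ (Last and Penrose [10]). The Mecke formula states that, summing over ordered tuples of distinct points,

$$\mathbb E\sum_{x_1,\dots,x_j\in\omega}F(x_1,\dots,x_j,\omega)=\int\mathbb EF(x_1,\dots,x_j,\omega+x_1+\dots+x_j)\,dm^{\otimes j}.$$

The Poincaré inequality states that $\operatorname{Var}F(\omega)\le\int\mathbb E(F(\omega+x)-F(\omega))^2\,m(dx)$.

## 3. The Worst-case Tour Length

### 3.1. The Limit over a Wasserstein Ball

Define $S(t):=\sup_{\mu\in\mathcal P(\Xi)}\mathcal E(t\mu)$.

**Theorem 1 (Worst-case limit).** *For every norm and $s\ge2$, the limit $\beta^*:=\lim_{t\to\infty}t^{-q}S(t)$ exists and lies in $[\beta,\infty)$. For every $\nu\in\mathcal P(\Xi)$, $p\in[1,\infty)$ and $\theta>0$,*

$$\lim_{n\to\infty}n^{-q}V_n(\theta)=\beta^*v_P(\theta).$$

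*Proof.* The function $S$ is nondecreasing and at most $Ct^q$. By a slight contraction, its supremum may be restricted to measures on the open cube. Placing scaled copies of such a measure in the cubes $Q_i$ and using (4) gives

$$S(k^st)\ge k^{s-1}\big(S(t)-C(1+t^{q'})\big).$$

Divide by $(k^st)^q$ and let $k\to\infty$. By monotonicity, $\liminf_{u\to\infty}u^{-q}S(u)\ge t^{-q}(S(t)-C(1+t^{q'}))$. Letting $t\to\infty$ shows that the limit exists. The uniform distribution gives $\beta^*\ge\beta$.

Since $W_p^p(\cdot,\nu)$ is convex, $v_P$ is a finite concave function of $\theta^p>0$. It is therefore continuous.

For the upper bound, let $W_p(\mu,\nu)\le\theta$ and $m_i=\mu(Q_i)$. By (4), for every $\epsilon>0$,

$$\mathcal E(n\mu)\le k^{-1}\sum_iS(nm_i)+Ck^{s-1}\le(\beta^*+\epsilon)\,n^q\,k^{-1}\sum_im_i^q+C_{\epsilon,k}.$$

The histogram $f$ equal to $k^sm_i$ on $Q_i$ satisfies $\int f^q=k^{-1}\sum m_i^q$ and $W_p(f,\nu)\le\theta+d/k$. By (5), $\limsup n^{-q}V_n(\theta)\le(\beta^*+\epsilon)v_P(\theta+d/k)$.

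For the lower bound, take $k>d/\theta$ and a density $f$ with $W_p(f,\nu)\le\theta-d/k$. Put $m_i=\int_{Q_i}f$. Redistribute the mass in $Q_i$ according to a scaled measure that attains $S(nm_i)$ to within $1$. The resulting measure $\mu_n$ is feasible in (1). By (4) and Jensen's inequality,

$$\liminf n^{-q}\mathcal E(n\mu_n)\ge\beta^*k^{-1}\sum_im_i^q\ge\beta^*\int f^q.$$

Thus $\liminf n^{-q}V_n(\theta)\ge\beta^*v_P(\theta-d/k)$. Let $k\to\infty$ and $\epsilon\to0$. $\square$

### 3.2. Polyhedral Norms

In this subsection $\|x\|=\max_{u\in\mathcal U}\langle u,x\rangle$, where $\mathcal U=-\mathcal U$ is the finite set of facet normals of the unit ball.

**Theorem 2 (Instability of the uniform density).** *Let the norm be polyhedral and $s\ge2$. For each $\epsilon\in(0,\frac12]$ there is $c_\epsilon>0$ such that, for all large $n$, some density $f_n$ on $\Xi$ satisfies*

$$|f_n-1|\le\epsilon,\qquad W_p(f_n,1)\le d\,\epsilon^{1/p}n^{-1/s},\qquad T_n(f_n)\ge(\beta+c_\epsilon)n^q.$$

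*In particular $\beta^*>\beta$. The set of norms on $\mathbb R^s$ for which $\beta^*>\beta$ is open and dense.*

We rescale to unit intensity and perturb one unit cube $Q$ at a time. All estimates must therefore be uniform in the perturbations made earlier.

Call a bounded intensity $f$ of bounded support *$R$-admissible* if $f=1$ on $Q$ and $\frac12\le f\le\frac32$ within distance $2R$ of $Q$. Let $\omega$ be Poisson with intensity $f$, let $\omega^\circ=\omega\setminus Q$, and let $z$ be an independent uniform point of $Q$. No constant below depends on $f$.

**Lemma 1 (No long edges).** *For each $\tau>0$ there is $R$ such that the following holds with probability at least $1-\tau$ for every $R$-admissible $f$. The set $\omega^\circ$ has at least three points, and for every finite $X\subset Q$, no optimal tour of $\omega^\circ+X$ has an edge longer than $R$ with an endpoint in $X$.*

Let $\omega_0$ be the set of points of $\omega$ that are adjacent to $X$ in some optimal tour of $\omega+X$, for some finite $X\subset Q$. Call $(\omega,z)$ *$r$-regular* if:

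- $|\omega|\ge3$ and $B(z,r)\subset Q$;
- the functions $L(\omega+\cdot)$ and $\|\cdot-a\|$, $a\in\omega_0$, are affine on $B(z,r)$.

In that case let $g$ be the gradient of $L(\omega+\cdot)$ on this ball.

**Lemma 2 (Local structure).**

*(i) For each $\tau>0$ there are $R,r>0$ such that $(\omega,z)$ is $r$-regular with probability at least $1-\tau$, for every $R$-admissible $f$.*

*(ii) There is $\Lambda\ge2$ with the following property. Let $(\omega,z)$ be $r$-regular, and let $X$ consist of one to four points of $B(z,r/\Lambda)$. Fix an optimal tour of $\omega+X$, and let $F(z')$ be its length after all points of $X$ are moved to $z'$. Then $F$ is affine on $B(z,r)$ with gradient $g$, and $g\in\mathcal U+\mathcal U$. If $g\ne0$, the tour visits the points of $X$ consecutively.*

We next choose the perturbation. Fix a two-dimensional subspace $\Pi$. It meets the unit ball in a polygon with vertices $\pm v_1,\dots,\pm v_k$. Define

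$$\phi:=(\delta_{v_1}-\delta_0)*\dots*(\delta_{v_k}-\delta_0),\qquad \mathcal Q(\kappa):=\iint\kappa(y-y')\,\phi(dy)\phi(dy').$$

The signed measure $\phi$ has mass zero, total variation at most $2^k$, and support in $B(0,k)$. In Example 1 it is the checkerboard on the corners of a square.

**Lemma 3 (Sign of the quadratic form).**

*(i) If $\kappa$ is even and is the minimum of finitely many functions $\langle h,\cdot\rangle+\iota\|\cdot\|$ with $\iota\in\{0,1\}$, then $\mathcal Q(\kappa)\ge0$.*

*(ii) For each $g\in\mathcal U+\mathcal U$ there are a unit vector $x$ and $u,u'\in\mathcal U$ such that $\langle u,x\rangle=\langle u',x\rangle=1$, $|\langle g,x\rangle|<2$, and*

$$\mathcal Q(\kappa_{u,u'})>0,\qquad\text{where }\kappa_{u,u'}:=\|\cdot\|-\tfrac12|\langle u+u',\cdot\rangle|.$$

**Proposition 1 (Gain from one cube).** *For each $\epsilon\in(0,\frac12]$ there are $R,c>0$, depending on $\epsilon$ and the norm, with the following property. For every $R$-admissible $f$, some function $\psi$ supported in $Q$ satisfies $\int\psi=0$, $|\psi|\le\epsilon$ and $\mathcal E(f+\psi)\ge\mathcal E(f)+c$.*

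*Proof.* We enlarge $R$ finitely many times during the proof. Write $H(y,y'):=L(\omega+(z+y)+(z+y'))$.

**Step 1.** *The gradient is nonzero with positive probability.*

By Lemma 1, there are $R_1,N_1$ such that, with probability at least $\frac12$, the conclusion of that lemma holds for $R_1$ and at most $N_1$ points of $\omega^\circ$ lie within distance $R_1$ of $Q$. Fix such an $\omega^\circ$, and consider $G(x_1,\dots,x_j)=L(\omega^\circ+x_1+\dots+x_j)$ on $Q^j$.

Choose the $x_i$ at mutual distances at least $cj^{-1/s}$. An optimal tour has at most $2N_1$ edges between these points and $\omega^\circ$, so it has at least $j-N_1$ edges among them. Moving all of them to $x_1$ saves at least $(j-N_1)cj^{-1/s}-2N_1d$. Fix $j$ so that this exceeds $1$.

Thus $G$ is symmetric, is $2$-Lipschitz in each variable, and has oscillation at least $1$. Its $L^1$ distance from the constants is therefore bounded below. By the Poincaré inequality on the cube $Q^j$, so is the measure of $\{\nabla_{x_j}G\ne0\}$. The cube $Q$ contains exactly $j-1$ points with probability $e^{-1}/(j-1)!$. Together with Lemma 2(i), this gives $r_0,c_0>0$ with

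$$\mathbb P\{(\omega,z)\text{ is }r_0\text{-regular and }g\ne0\}\ge c_0.\tag{6}$$

**Step 2.** *The quadratic form is positive with positive probability.*

Take $(\omega,z)$ as in (6), and take $x,u,u'$ from Lemma 3(ii). Put $\sigma=r_0/(2\Lambda)$. Add four points close to $z-\sigma x$, $z$, $z$ and $z+\sigma x$. By Lemma 2(ii), an optimal tour visits them consecutively. Their order therefore minimizes

$$\langle u_1,\text{first point}-z\rangle+\text{length of the path through them}+\langle u_2,\text{last point}-z\rangle$$

for some $u_1,u_2\in\mathcal U$ with $u_1+u_2=g$.

Put $\alpha_i=\langle u_i,x\rangle\in[-1,1]$, and first consider the exact positions, in units of $\sigma$. The two monotone orders cost $2\mp(\alpha_1-\alpha_2)$. An order that starts at $tx$, visits $-x$ before $x$, and ends at $t'x$ costs at least

$$2-\alpha_1+\alpha_2+(1+\alpha_1)(1+t)+(1-\alpha_2)(1-t').$$

Suppose it is optimal and $t=0$ or $t'=0$. Then $\alpha_1\ge\alpha_2$, and either $\alpha_1=-1$ or $\alpha_2=1$. Both cases contradict $|\alpha_1+\alpha_2|<2$. Orders that visit $x$ before $-x$ are symmetric. So every optimal order has the two outer points at its ends. There are finitely many pairs $(u_1,u_2)$, so this persists under perturbations of a fixed small size.

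Call the outer points $A$ and $A'$. Restrict them to small closed balls on which $z-A$ and $A'-z$ lie in the interiors of the cones over the facets of $u$ and $u'$, respectively. In the configuration $\omega+A+A'$, and for $\|y\|,\|y'\|$ at most a constant $r_1$, the function $H$ is a constant plus

$$\|y-y'\|+\min\{\langle u,y\rangle-\langle u',y'\rangle,\ \langle u,y'\rangle-\langle u',y\rangle\}.$$

That is, for an affine function $h$,

$$H(y,y')=h(y)+h(y')+\kappa_{u,u'}(y-y')\qquad(\|y\|,\|y'\|\le r_1).\tag{7}$$

Call a configuration, together with $z$, *favorable* if (7) holds for some $u,u'$ with $\mathcal Q(\kappa_{u,u'})>0$. By (6) and the Mecke formula, $\mathbb E[|\omega\cap Q|^2\mathbf 1_{\text{favorable}}]\ge c$. By Cauchy–Schwarz, $(\omega,z)$ is favorable with probability at least some $c_1>0$. Let $c_2$ be the least positive value of $\mathcal Q(\kappa_{u,u'})$.

**Step 3.** *The remaining configurations cannot cancel this gain.*

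Let $\tau,\eta>0$ be small and $J$ large, with $\eta<1/(12k)$. Take $r$ from Lemma 2(i). For $1\le j\le J$, put

$$\rho_j=k^{-1}\min(r/\Lambda,r_1)\,\eta^{2j},\qquad Z_j=\rho_j^{-1}\iint H(\rho_jy,\rho_jy')\,\phi(dy)\phi(dy').$$

Since $\phi$ has mass zero and $H$ is Lipschitz, $|Z_j|\le C$ always. In the favorable case, $Z_j\ge c_2$.

Suppose that $(\omega,z)$ is $r$-regular. By Lemma 2(ii), for $\|y\|,\|y'\|\le r/\Lambda$ we may compute $H$ as a minimum over the tours with two properties: the neighbors in $\omega$ of the new points lie in $\omega_0$, and the gradient along the diagonal $y=y'$ is $g$. Each such tour has length

$$L(\omega+z)+\tfrac12\langle g,y+y'\rangle+\gamma+\chi(y-y'),\qquad\gamma\ge0.$$

Here $\chi$ belongs to a fixed list of $M$ functions $\langle h,\cdot\rangle+\iota\|\cdot\|$, each bounded in absolute value by $3\|\cdot\|$. Let $\gamma_\chi\in[0,\infty]$ be the least $\gamma$ that occurs with $\chi$. Then $\min_\chi\gamma_\chi=0$.

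Call $j$ *good* if no $\gamma_\chi$ lies in $(\eta\rho_j,\rho_j/\eta)$. These intervals are disjoint, so at most $M$ indices are not good. For good $j$, the terms with $\gamma_\chi\ge\rho_j/\eta$ never attain the minimum at the points used in $Z_j$. The function

$$\kappa=\min\{\chi:\gamma_\chi\le\eta\rho_j\}$$

is even, because the two new points can be exchanged. Lemma 3(i) gives $Z_j\ge\mathcal Q(\kappa)-4^k\eta\ge-4^k\eta$. Therefore

$$\frac1J\sum_{j=1}^J\mathbb E\big[Z_j\mathbf 1_{B(z,r)\subset Q}\big]\ge c_1c_2-4^k\eta-C(\tau+M/J).$$

The constants $c_1,c_2,C,M$ do not depend on $\tau,\eta,J$. Fix the latter so that the right side is at least $c_3:=c_1c_2/2$. Then there are an index $j$ and a deterministic point $z$, with $B(z,r)\subset Q$, for which $\mathbb E_\omega Z_j\ge c_3$.

**Step 4.** *Perturb the intensity.*

Push $\phi$ forward by $y\mapsto z+\rho_jy$, and convolve with the uniform distribution on a ball of sufficiently small fixed radius. Since $H$ is Lipschitz, we obtain a function $\psi_0$ supported in $Q$, with $\int\psi_0=0$ and $|\psi_0|\le C$, such that

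$$\iint\mathbb EL(\omega+x+x')\,\psi_0(x)\psi_0(x')\,dx\,dx'\ge c_3\rho_J/2.$$

For small $|t|$, the likelihood ratio of the intensity $f+t\psi_0$ to $f$ is $\prod_{x\in\omega}(1+t\psi_0(x))$. Expanding it and applying the Mecke formula gives the variational expansion of Molchanov and Zuyev [11]:

$$\mathcal E(f+t\psi_0)=\sum_{i\ge0}\frac{t^i}{i!}\int\mathbb EL(\omega+x_1+\dots+x_i)\prod_{l=1}^i\psi_0(x_l)\,dx.$$

For $i\ge1$ we may subtract $\mathbb EL(\omega+z)$ inside the integral. The integral is therefore at most $2id\,\|\psi_0\|_{L^1}^i$ in absolute value. Averaging over the sign of $t$ cancels the odd terms:

$$\tfrac12\big(\mathcal E(f+t\psi_0)+\mathcal E(f-t\psi_0)\big)\ge\mathcal E(f)+c_3\rho_Jt^2/4-Ct^4.$$

Choose $t$ small in terms of $\epsilon$, and take the better sign. $\square$

*Proof of Theorem 2.* Start with intensity $1$ on $[0,n^{1/s}]^s$. Apply Proposition 1 in turn to the $n-o(n)$ unit lattice cubes that lie farther than $2R$ from the boundary. The intensity is $R$-admissible for each cube when its turn comes. The total gain is $(c-o(1))n$. Rescaling to $\Xi$ and using (5) gives the bound on $T_n(f_n)$. Each cube keeps its mass, and at most an $\epsilon$-fraction of that mass moves. This gives the bound on $W_p$.

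If $\|\cdot\|\le\|\cdot\|'\le(1+t)\|\cdot\|$, then each of $\beta$ and $\beta^*$ changes by a factor in $[1,1+t]$. So $\beta^*>\beta$ is an open condition. Finally, polyhedral norms are dense. $\square$

### 3.3. General Norms and Packing Density

The gap obtained from Theorem 2 is very small. In high dimension the gap can be estimated for every norm. Let $b$ be the volume of the unit ball, and let $\Delta$ be the largest density of a packing of $\mathbb R^s$ by its translates.

**Lemma 4.** *For every norm and $s\ge4$,*

$$(2b)^{-1/s}\le\beta\le\frac{s}{s-3}\Big(\frac4b\Big)^{1/s}.$$

**Theorem 3 (Size of the gap).** *For every norm and $s\ge4$,*

$$\Big(1-\frac3s\Big)^s\frac{2^s\Delta}{2es}\le\Big(\frac{\beta^*}{\beta}\Big)^s\le8\cdot2^s\Delta.\tag{8}$$

*In particular, $\beta^*/\beta=2\Delta^{1/s}(1+O(\log s/s))$, with an absolute implied constant.*

*Proof.* Let $P(r)$ be the largest number of points of $\Xi$ at mutual distances at least $r$. Then $r^sP(r)\to D:=2^s\Delta/b$ as $r\to0$.

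Place Poisson mass $\lambda=2/s$ at each point of such a largest set. A tour through $j$ occupied sites has length at least $r(j-1)$. Hence $S(\lambda P(r))\ge r((1-e^{-\lambda})P(r)-1)$. Since $1-e^{-\lambda}\ge\lambda e^{-\lambda/2}$,

$$\beta^*\ge D^{1/s}(1-e^{-\lambda})\lambda^{-q}\ge\Big(\frac{2D}{es}\Big)^{1/s}.$$

Conversely, run the nearest-neighbor heuristic on any $n$ points of $\Xi$. Apart from the closing edge, the steps of length at least $r$ start at points with mutual distances at least $r$. Thus

$$L\le d+\int_0^d\min(n,P(r))\,dr=\Big(\frac{s}{s-1}D^{1/s}+o(1)\Big)n^q,$$

by dominated convergence after rescaling $r$ by $n^{1/s}$. It follows that $(\beta^*)^s\le4D$. Combining the two estimates with Lemma 4 proves (8). $\square$

## 4. Applications

### 4.1. Selecting the Ambiguity Set

When $\nu$ is uniform, $v_P(\theta)=1$ for all $\theta$. The continuous approximation then predicts that ambiguity costs nothing.

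**Corollary 1.** *Let the norm be polyhedral and let $\nu$ be uniform on $\Xi$. Then $n^{-q}V_n(\theta_n)\to\beta$ if and only if $n^{1/s}\theta_n\to0$.*

*Proof.* Coupling the points gives $|T_n(\mu)-T_n(\nu)|\le2nW_1(\mu,\nu)\le2n\theta_n$, which proves sufficiency. If $n^{1/s}\theta_n\ge a>0$ along a subsequence, apply Theorem 2 with $d\epsilon^{1/p}\le a$. $\square$

**Remark 1 (Divergence balls).** In this setting, a divergence constraint does not repair the approximation. Suppose the generator of the divergence is continuous and zero at $1$. Then any ball of positive radius around $\nu$ contains the densities $f_n$ once $\epsilon$ is small.

### 4.2. Euclidean and Chebyshev Tours

**Corollary 2.**

*(i) For the Euclidean norm on $\mathbb R^{24}$, $\beta^*>1.1\,\beta$.*

*(ii) For the Euclidean norm and $s\ge4$, $(\beta^*/\beta)^s\ge cs$ with an absolute $c>0$. Hence $\beta^*>\beta$ for all large $s$. Moreover, $\beta^*/\beta\to1$ if and only if the optimal sphere packing density is $2^{-s+o(s)}$.*

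*(iii) For the norm $\ell_\infty$, $\beta^*/\beta\to2$ as $s\to\infty$. No sequence of norms has a larger limit superior.*

*Proof.* The Leech lattice gives $2^{24}\Delta\ge2^{24}\pi^{12}/12!>32372$ (Conway and Sloane [4]). The left side of (8) then exceeds $10>1.1^{24}$, which proves (i). Klartag [9, Theorem 1.1] proved that $\Delta\ge cs^22^{-s}$ for Euclidean balls, with an absolute $c>0$. Together with Theorem 3, this gives (ii). For (iii), note that $\Delta\le1$ always, with equality for cubes. $\square$

## 5. Conclusions

The program (2) correctly describes how the worst expected tour length depends on the reference distribution, the order and a fixed radius. Its value must, however, be multiplied by $\beta^*$. The classical constant $\beta$ is too small for an open dense set of norms in every dimension $s\ge2$, and the ratio can approach two.

We have not decided whether $\beta^*>\beta$ in the Euclidean plane, the setting that motivated (2). By Theorem 2, if equality holds there, it is destroyed by arbitrarily small changes of the norm.

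## Appendix A: Technical Lemmas and Proofs

*Proof of Lemma 1.* We build a local configuration along which an optimal edge cannot pass.

Given a unit vector $e$, choose by continuity a vector $e'$ with $\|e'\|=\|e-e'\|=1$. Let $m$ be a large even integer and $\eta=2/m$. Define $p_0,\dots,p_m$ by

$$p_{2i}=y+i\eta e,\qquad p_{2i+1}=p_{2i}+\eta e'.$$

Points whose indices differ by one or two are at distance $\eta$. All mutual distances are at least $\eta$, by convexity of $t\mapsto\|e'+te\|$. Say that there is a *ladder* at $(y,e)$ if the configuration has exactly one point within $\eta^2$ of each $p_i$, and no other point in $B(y,5)$. We keep the names $p_i$ for these points.

Orient an optimal tour. Every edge leaving the ladder has length at least $3$. Suppose two such edges $p\to a$ and $p'\to a'$, of lengths $l\le l'$, have unit directions within $\frac12$ of each other. The exchange that replaces them by $pp'$ and $aa'$ produces a tour. The new edges have total length at most $4+l'-l/2<l+l'$, a contradiction. By a volume bound, the number $K$ of leaving edges is at most $5^s$.

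Now suppose that an edge $xa$, with both ends outside the ladder, contains a unit segment whose ends are within $\frac1{10}$ of $p_0$ and $p_m$, in that order. Make three changes.

1. Replace $xa$ by $xp_0$ and $p_ma$. This saves at least $0.8$.
2. Delete the $m+1-K$ edges inside the ladder. The vertices of odd degree now form an even subset $O$ of the ladder, with $|O|\le2K+2$.
3. Cut the index interval $[0,m]$ at the elements of $O$. On the intervals between the first and second elements, the third and fourth, and so on, insert the path of consecutive indices. On every other nontrivial interval, insert a spanning cycle that uses index steps one and two. Use a doubled edge if the interval has two points.

The third change inserts at most $m+2K+3$ edges. So the last two changes together cost at most

$$(m+2K+3)(\eta+2\eta^2)-(m+1-K)(\eta-2\eta^2)\le C\eta.$$

The resulting multigraph is connected and has even degrees. For $m$ large enough it is shorter than the optimal tour, a contradiction. Fix such an $m$.

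Choose at most $CR^s$ reference segments of length $R$ starting in $Q$, so that every such segment is pointwise within $\frac1{20}$ of one of them. Along each reference segment, mark $cR$ sites between distances $R/3$ and $R/2$, with disjoint balls of radius $5$. For large $R$ these balls miss $Q$. Each site carries a ladder in the direction of the segment with probability at least $p_*>0$, independently along the segment.

Hence, except with probability $CR^s(1-p_*)^{cR}$, every reference segment carries a ladder. This event depends only on $\omega^\circ$, and it excludes all the edges in question. Let $R\to\infty$. $\square$

*Proof of Lemma 2.* (i) By Lemma 1, there is $N$ such that $|\omega|\ge3$ and $|\omega_0|\le N$ with probability at least $1-\tau/2$. On $Q$,

$$L(\omega+z)=\min_{a\ne a'\in\omega_0}\big(c_{aa'}+\|z-a\|+\|z-a'\|\big),$$

where $c_{aa'}$ is the length of a shortest spanning path of $\omega$ from $a$ to $a'$. All functions in the definition of regularity are therefore affine on the cells of a hyperplane arrangement whose size is bounded in terms of $N$ and $|\mathcal U|$. For small $r$, the points of $Q$ within distance $r$ of these hyperplanes or of $\partial Q$ have volume at most $\tau/2$.

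(ii) Fix an optimal tour of $\omega+z$, and vary the position of the added point in $B(z,r)$. The length is affine and dominates $L(\omega+\cdot)$, with equality at $z$. Hence $g\in\mathcal U+\mathcal U$.

The function $F-L(\omega+\cdot)$ is affine and nonnegative on $B(z,r)$. Its value at $z$ is at most $16r/\Lambda$, so its gradient has dual norm at most $16/\Lambda$. This gradient is a sum of at most ten elements of $\mathcal U$. It therefore vanishes if $\Lambda$ is large.

Suppose that $X$ is visited in two or more separate blocks. A block with neighbors $a,a'$ contributes the detour $\|z'-a\|+\|z'-a'\|-\|a-a'\|$ to $F(z')$. Removing this block still leaves a tour through $\omega+z'$. So the detour lies between $0$ and $F(z')-L(\omega+z')$, and its gradient vanishes by the same argument. Summing over the blocks gives $g=0$. $\square$

*Proof of Lemma 3.* Let $w$ be a linear functional on $\Pi$. The identity $|a-a'|=\int(\mathbf 1_{a\le t}-\mathbf 1_{a'\le t})^2dt$ gives

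$$\mathcal Q(|w|)=-2\int\phi(\{w\le t\})^2\,dt\le0.$$

The image of $\phi$ under $w$ is the convolution of the measures $\delta_{w(v_l)}-\delta_0$. Thus $\mathcal Q(|w|)=0$ if and only if $w(v_l)=0$ for some $l$.

(i) On $\Pi$, the function $\kappa$ is even, positively homogeneous and piecewise linear. It therefore equals $\sum_jc_j|w_j|$, where the lines $\ker w_j$ are its creases. Indeed, subtracting the creases leaves an even linear function. On the cone over each edge of the polygon, $\kappa$ is concave. So $c_j\le0$ unless $\ker w_j$ contains a vertex, and $\mathcal Q(\kappa)\ge0$ follows. The same representation gives $\mathcal Q(\|\cdot\|)=0$.

(ii) For the last condition it suffices that $u+u'$ annihilate no $v_l$. The points of the polygon with $|\langle g,x\rangle|=2$ lie in one pair of opposite closed edges. Removing this pair from the boundary leaves two opposite arcs. Take one of them; it has $k-1$ edges and $k-2$ vertices.

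For each of its edges, choose a facet normal equal to $1$ on that edge. We may take $x$ to be the midpoint of an edge, with $u=u'$ its normal. We may also take $x$ to be a vertex, with $u,u'$ the normals of the adjacent edges. The resulting $2k-3$ sums $u+u'$ are nonzero and pairwise nonparallel on $\Pi$. Hence each $v_l$ rules out at most one of them, which settles $k\ge4$.

If $k=3$, all three sums equal $2$ at the middle vertex, so at most two are ruled out. If $k=2$, an edge normal of the parallelogram equals $\pm1$ at every vertex. $\square$

*Proof of Lemma 4.* A tour is at least as long as the sum of the nearest-neighbor distances. This gives the classical bound $\beta\ge\Gamma(1+1/s)b^{-1/s}$. By log-convexity, $\Gamma(1+1/s)^s\ge e^{\Gamma'(1)}>\frac12$.

For the upper bound we use a directed version of the greedy matching studied by Holroyd et al. [7]. Take a unit Poisson process on a torus of side $\ell\gg R$. Put $H_r=\{y:\|y\|\le r,\ y_1>0\}$, which has volume $h=br^s/2$.

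Give each point a *tail* and a *head*. Scan the arcs $x\to x'$ with $x'-x\in H_R$ in order of increasing length; almost surely there are no ties. Accept an arc if the tail of $x$ and the head of $x'$ are both free. Stop at length $r\le R$. Free heads and free tails have the same intensity, which we call $a(r)$. Let $Y$ count the free heads in $H_r$, so that $\mathbb EY=a(r)h$.

Adding one vertex to a greedy matching changes the set of free vertices in exactly one element. To see this, run both scans together. An edge accepted in only one scan must contain the current discrepancy, and it moves the discrepancy to its other end. Consequently:

- adding a tail creates a free tail or destroys a free head;
- adding a head creates a free head or destroys a free tail.

Adding a point $x$ thus changes $Y$ by at most $1$, and only if one of two discrepancies lies in $H_r$. By translation invariance, the probability of each of these two events integrates over $x$ to $h$. The Poincaré inequality gives $\operatorname{Var}Y\le2h$.

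Suppose that a point added at the origin keeps a free tail. Then no head in $H_r$ is free. Deleting that tail does not change the matching, and deleting the corresponding head creates no free head. So $Y=0$ in the original configuration. By the Mecke formula and Chebyshev's inequality,

$$a(r)\le\mathbb P\{Y=0\}\le\frac{2}{a(r)^2h},\qquad\text{so}\qquad a(r)\le\min\Big\{1,\Big(\frac4{br^s}\Big)^{1/3}\Big\}.$$

Run the scan up to length $R$. The expected length of the accepted arcs per unit volume is at most

$$\int_0^Ra(r)\,dr\le\frac s{s-3}\Big(\frac4b\Big)^{1/s}.$$

Delete the arcs that cross the boundary of the fundamental cube. The remaining arcs increase the first coordinate, so they form paths. Counting isolated points, the expected number of paths is at most $a(R)\ell^s+CR\ell^{s-1}$. By (3), joining them costs at most $C(a(R)+R/\ell)^q\ell^s$ in expectation. Divide by $\ell^s$, let $\ell\to\infty$, and then let $R\to\infty$. $\square$

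## References

[1] Arlotto A, Steele JM (2016) Beardwood–Halton–Hammersley theorem for stationary ergodic sequences: a counterexample. *Ann. Appl. Probab.* 26.

[2] Beardwood J, Halton JH, Hammersley JM (1959) The shortest path through many points. *Proc. Cambridge Philos. Soc.* 55.

[3] Carlsson JG, Behroozi M, Mihic K (2018) Wasserstein distance and the distributionally robust TSP. *Oper. Res.* 66.

[4] Conway JH, Sloane NJA (1999) *Sphere Packings, Lattices and Groups*, 3rd ed. Springer.

[5] Frieze A, Pegden W (2017) Separating subadditive Euclidean functionals. *Random Structures Algorithms* 51.

[6] Gao R, Kleywegt AJ (2016) Distributionally robust stochastic optimization with Wasserstein distance. arXiv:1604.02199.

[7] Holroyd AE, Pemantle R, Peres Y, Schramm O (2009) Poisson matching. *Ann. Inst. Henri Poincaré Probab. Stat.* 45.

[8] Kharitenko A, Fochesato M, Tsiamis A, Schmid N, Lygeros J (2025) Distributionally robust optimization over Wasserstein balls with i.i.d. structure. arXiv:2503.23543.

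[9] Klartag B (2025) Lattice packing of spheres in high dimensions using a stochastically evolving ellipsoid. arXiv:2504.05042.

[10] Last G, Penrose M (2017) *Lectures on the Poisson Process*. Cambridge University Press.

[11] Molchanov I, Zuyev S (2000) Variational analysis of functionals of Poisson processes. *Math. Oper. Res.* 25.

[12] Moran S (1984) On the length of optimal TSP circuits in sets of bounded diameter. *J. Combin. Theory Ser. B* 37.

[13] Rhee WT (1992) On the travelling salesperson problem in many dimensions. *Random Structures Algorithms* 3.

[14] Steele JM (1981) Subadditive Euclidean functionals and nonlinear growth in geometric probability. *Ann. Probab.* 9.

[15] Yukich JE (1998) *Probability Theory of Classical Euclidean Optimization Problems*. Lecture Notes in Mathematics 1675, Springer.
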